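\documentclass[final,3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\begin{frontmatter}
\title{Which refinable activation functions allow the insertion of layers,\\ and with how many neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\'opez-Ure\~na showed that convergent subdivision schemes generating linear polynomials yield activation functions with which a neural network can be widened and deepened while its outputs stay the same. We replace this sufficient condition by a characterization that covers every continuous refinable sigmoid. A divisibility test on the refinement coefficients decides between two extremes: either a plain sum of integer shifts gives the identity, or no hidden layer, of any width and with any real weights, gives the identity on any interval.

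We also prove that a $\cC^r$ sigmoid that is refinable with $A$ terms and sums the identity with $B$ terms satisfies $A+B\geq 2r+3$, and we find all cases of equality. They include splines of arbitrary smoothness with $B=1$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A trained neural network (NN) can be used to initialize a larger one, provided that neurons and layers can be added without changing the function it computes. Net2Net \citep{CGS15} and network morphism \citep{WWRC16} are well-known transformations of this kind. Which transformations are available depends on the identities satisfied by the activation function. Such identities are studied by \citet{VB21} in connection with identifiability, and by \citet[Appendix H]{Sar26} for the splitting of pre-activations. \citet{Bird26} grows networks whose activations do not act componentwise.

Our starting point is the work of \citet{LU24}, who isolated two properties of a scalar activation function. The first one allows a layer to be widened, and the second one allows a layer to be inserted.

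\begin{defi}\label{def_ref}
We call $\sigma:\R\to\R$ \emph{refinable} with $A$ terms if, for some real numbers $\tau,a_0,\ldots,a_{A-1}$,
\begin{equation}\label{eq_ref}
\sigma(t)=\sum_{l=0}^{A-1}a_l\,\sigma(2t+\tau-l),\qquad t\in\R.
\end{equation}
\end{defi}

\begin{defi}\label{def_sum}
We say that $\sigma$ \emph{sums the identity} with $B$ terms if, for some $\mu\in\R$, the equality $t=\sum_{l=0}^{B-1}\sigma(t+\mu-l)$ holds in a neighbourhood of $0$.
\end{defi}

The main result of \citet[Theorem 13]{LU24} takes a convergent subdivision scheme with mask supported in $[0,N+1]$ and basic limit function $\phi$. It states that
\begin{equation}\label{eq_LU}
\sigma(t)=-\frac12+\sum_{m\geq0}\phi\Big(t+\frac N2-m\Big)
\end{equation}
is refinable with $A=N+1$. If moreover $\sum_{l}l\,\phi(t-l)=t-\frac{N+1}2$, then $\sigma$ sums the identity with any $B\geq N$. For B-splines, this gives activation functions of class $\cC^r$ with $A=r+2$ and $B=r+1$.

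That theorem does not say whether other activation functions exist, whether a layer can be inserted by other means when its hypothesis fails, or whether smoothness has to be paid for with a large $B$. We answer these questions for \emph{sigmoids}, by which we mean continuous functions $\sigma:\R\to\R$ with finite and distinct limits at $\pm\infty$. Monotonicity is not assumed, and all the functions \eqref{eq_LU} are sigmoids. To allow for arbitrary weights in the new layer, we use a much weaker form of Definition \ref{def_sum}.

\begin{defi}\label{def_rep}
We say that $\sigma$ \emph{represents the identity} with $B$ neurons if there are real numbers $c,c_l,\alpha_l,\beta_l$ such that $t=c+\sum_{l=0}^{B-1}c_l\,\sigma(\alpha_lt+\beta_l)$ on some interval.
\end{defi}

Throughout the paper, intervals have non-empty interior. Our results are the following.
\begin{enumerate}[label=(\arabic*)]
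\item Up to normalization and a shift, every refinable sigmoid has the form \eqref{eq_LU}, although the subdivision scheme may diverge. It represents the identity if and only if it sums the identity after normalization, and this is decided by a divisibility test on $\sum_l a_lz^l$. The test is always passed if $\sigma$ is $\cC^1$ or Lipschitz (Theorem \ref{thm_main}).
\item For sigmoids of class $\cC^r$, the numbers of terms in Definitions \ref{def_ref} and \ref{def_sum} satisfy $A+B\geq2r+3$. We list all cases of equality (Theorem \ref{thm_cost}).
\item For every $r$, the value $B=r+1$ can be lowered to $B=1$ by a monotone spline with $A=2r+2$, and this $A$ is optimal (Theorem \ref{thm_spline}).
\end{enumerate}

The first smooth example in (3) is the $\cC^1$ function
\[
\sigma_2^*(t)=\begin{cases}
t, & |t|\leq\frac12,\\[2pt]
\operatorname{sign}(t)\big(1-\frac12(\frac32-|t|)^2\big), & \frac12\leq|t|\leq\frac32,\\[2pt]
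\operatorname{sign}(t), & \frac32\leq|t|,
\end{cases}
\qquad\text{for which}\quad
\sigma_2^*(t)=\frac14\sum_{l=0}^3\sigma_2^*\Big(2t+\frac32-l\Big).
\]

Several of our tools come from the theory of refinement equations \citep{CDM91,DL91}. Reproduction of polynomials by \emph{integer shifts} on the \emph{whole line} is governed by the conditions of \citet{SF73}. Their description through the roots of the mask, and their link with absolute continuity for non-negative masks, appear in \citet{Pro00}; see also \citet{DDL95} and \citet{BP98}. We also use the passage to a generator with linearly independent shifts \citep{Ron90,JW93} and the local linear independence of such shifts \citep{Mey91,LM91,HS99}. Lemmas \ref{lem_tree} and \ref{lem_red} are versions of these known facts, and are proved here for completeness. The main new tool is Proposition \ref{prop_rigid}, which treats \emph{arbitrary real dilations and shifts} on an \emph{arbitrarily short interval}. We know of no earlier result of that generality.

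Section \ref{sec_nn} relates the three definitions to operations on a NN. Section \ref{sec_spline} presents the spline activation functions, Section \ref{sec_char} contains the characterization, and Section \ref{sec_cost} the optimal numbers of neurons. Section \ref{sec_concl} lists some open questions.

\section{Growing a neural network}\label{sec_nn}

\subsection{Splitting a neuron}

If \eqref{eq_ref} holds, a neuron with pre-activation $y$ and outgoing weights $w$ can be replaced by $A$ neurons with pre-activations $2y+\tau-l$ and outgoing weights $a_lw$ \citep[Theorem 3]{LU24}. We always assume $a_0a_{A-1}\neq0$, since vanishing end terms can be dropped after adjusting $\tau$, and we write $N=A-1$.

A sigmoid has a non-zero limit at one of $\pm\infty$, so \eqref{eq_ref} forces $\sum_la_l=1$. Hence every \emph{normalization} $\gamma\sigma+\gamma'$, $\gamma\neq0$, satisfies the same equation. Normalizing does not affect what a layer can do, because $\gamma$ and $\gamma'$ are absorbed by the weights and biases of the next layer. In particular,
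\begin{equation}\label{eq_s}
s(t):=\frac{\sigma(t-\tau)-\sigma(-\infty)}{\sigma(+\infty)-\sigma(-\infty)}
\quad\text{satisfies}\quad
s(t)=\sum_{l=0}^Na_l\,s(2t-l),\quad s(-\infty)=0,\quad s(+\infty)=1.
\end{equation}
We call $a(z)=\sum_{l=0}^Na_lz^l$ the \emph{symbol} of $\sigma$. Some normalization of $\sigma$ sums the identity with $B$ terms exactly when $\sum_{l=0}^{B-1}s(t-l)$ is affine and non-constant on some interval.

\subsection{Inserting a layer}

Inserting a layer of $\bar n$ neurons in front of the affine map $x\mapsto Wx+b$ means writing
\begin{equation}\label{eq_insert}
Wx+b=W^1\sigma(W^0x+b^0)+b^1,\qquad x\in\Omega,
\end{equation}
where $W^0$ has $\bar n$ rows and $\sigma$ acts componentwise. Definition \ref{def_rep} is exactly what this requires. Part (a) below is a small variation of \citet[Theorems 5 and 7]{LU24}.

\begin{prop}\label{prop_insert}
Let $W\neq0$.
\begin{enumerate}[label=(\alph*)]
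\item If $\sigma$ represents the identity with $B$ neurons and $\Omega$ is bounded, then \eqref{eq_insert} can be achieved with $\bar n=B\rank W$.
\item If \eqref{eq_insert} holds on a non-empty open set, then $\sigma$ represents the identity and $\bar n\geq\rank W$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Write $W=UV$, where $V$ has $\rank W$ rows, and let $t_0$ be interior to the interval in Definition \ref{def_rep}. For small $\varepsilon>0$, every coordinate $y$ of $Vx$, $x\in\Omega$, satisfies
\[
y=\varepsilon^{-1}\Big(c-t_0+\sum_{l=0}^{B-1}c_l\,\sigma\big(\alpha_l(t_0+\varepsilon y)+\beta_l\big)\Big).
\]
It remains to multiply by $U$ and add $b$.

(b) Restricting \eqref{eq_insert} to a segment on which some coordinate of $Wx$ is not constant gives the first claim. Subtracting \eqref{eq_insert} at two points shows that the range of $W$ lies in that of $W^1$, which gives the second.
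\end{proof}

\section{Refinable sigmoids and the identity}

We first present a family of splines, and then turn to the general theory from which its properties follow.

\subsection{Spline activation functions with a linear centre}\label{sec_spline}

The spline activation function of degree $d\geq1$ of \citet{LU24} is the odd function
\[
\sigma_{B^d}(t)=-\frac12+\frac1{d!}\sum_{l=0}^d(-1)^l\binom dl\max\Big\{t+\frac d2-l,0\Big\}^d .
\]
Its derivative is the centred B-spline of degree $d-1$, and it sums the identity with $d$ terms. It turns out that this sum is itself refinable, so we take it as a new activation function:
\[
\sigma_d^*(t):=\sum_{l=0}^{d-1}\sigma_{B^d}\Big(t+\frac{d-1}2-l\Big).
\]

\begin{thm}\label{thm_spline}
Let $d\geq1$.
\begin{enumerate}[label=(\alph*)]
\item $\sigma_d^*$ is odd, non-decreasing and of class $\cC^{d-1}$, and $\sigma_d^*(t)=\frac d2$ for $t\geq d-\frac12$.
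\item $\sigma^*_d(t)=t$ for $|t|\leq\frac12$, so it sums the identity with $B=1$.
\item $\sigma_d^*$ is refinable with $A=2d$, $\tau=d-\frac12$ and $a_l=a_{l+d}=2^{-d}\binom{d-1}l$ for $0\leq l<d$.
\item Every refinable sigmoid of class $\cC^{d-1}$ that represents the identity with one neuron has $A\geq2d$.
\end{enumerate}
\end{thm}

The proof is given at the end of Section \ref{sec_cost}. By Proposition \ref{prop_insert}, a layer with activation $\sigma_d^*$ can be inserted with $\rank W$ neurons, whatever the smoothness. No activation function can do with fewer.

\subsection{Characterization of the sigmoids that represent the identity}\label{sec_char}

We write $e(\xi)=\exp(-2\pi\mathrm{i}\xi)$ and $\hat f(\xi)=\int f(t)e(\xi t)\,dt$. The shift is $(Tf)(t)=f(t-1)$, and $H$ is the Heaviside function.

By a \emph{symbol} we now mean any complex polynomial $a(z)=\sum_{l=0}^Na_lz^l$, of degree $N$, with $a(0)\neq0$ and $a(1)=1$. We recall some standard facts \citep{CDM91,DL91}. The product
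\[
P_j(\xi)=\prod_{i=1}^ja\big(e(2^{-i}\xi)\big)
\]
is the Fourier transform of a finitely supported measure $\lambda_j$ on $[0,N]$. There are constants $C,K$, independent of $j$, such that
\begin{equation}\label{eq_growth}
|P_j(\xi)|\leq C(1+|\xi|)^K,\qquad\xi\in\R.
\end{equation}
The $P_j$ converge locally uniformly on $\CC$ to the Fourier transform of a distribution $\nu_a$ supported in $[0,N]$, and $\hat\nu_a$ vanishes only where one of its factors does. We have $\hat\nu_a(0)=1$, and the compactly supported solutions of
\begin{equation}\label{eq_nu}
\nu=2\sum_la_l\,\nu(2\cdot-l),\qquad\text{that is,}\qquad\hat\nu(2\xi)=a(e(\xi))\,\hat\nu(\xi),
\end{equation}
are the multiples of $\nu_a$. We denote by $s_a=\nu_a*H$ the primitive of $\nu_a$ that vanishes on $(-\infty,0)$. Iterating \eqref{eq_nu} gives
\begin{equation}\label{eq_iter}
\hat\nu_a(2^jm+\eta)=P_j(\eta)\,\hat\nu_a(m+2^{-j}\eta),\qquad m\in\Z,\ \eta\in\R.
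\end{equation}
In particular, $\hat\nu_a(2^jm)=\hat\nu_a(m)$.

We call $a$ \emph{blocking} if $\hat\nu_a(m)=0$ for all $m\in\Z\setminus\{0\}$. By Poisson summation, this is equivalent to
\begin{equation}\label{eq_pu}
\sum_{k\in\Z}T^k\nu_a=1.
\end{equation}
If $\nu_a\in L^1(\R)$, then $a$ is blocking, because $\hat\nu_a(m)=\hat\nu_a(2^jm)\to0$ by the Riemann--Lebesgue lemma. We say that $a$ has \emph{symmetric roots} if $a(w)=a(-w)=0$ for some $w$.

\begin{lem}\label{lem_tree}
Let $a$ be a symbol of degree $N$.
\begin{enumerate}[label=(\alph*)]
\item If $N\geq1$, then $a$ is blocking if and only if
\begin{equation}\label{eq_test}
1+z^{2^{N-1}}\quad\text{divides}\quad a(z)\,a(z^2)\,a(z^4)\cdots a\big(z^{2^{N-1}}\big).
\end{equation}
\item If $a$ has no symmetric roots, then it is blocking if and only if $a(-1)=0$.
\item If $a$ is not blocking, then for each integer $k\neq0$ there is an integer $m\neq0$ with $\hat\nu_a(km)\neq0$.
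\end{enumerate}
\end{lem}
\begin{proof}
Consider the binary tree whose level $j\geq1$ consists of the roots of $1+z^{2^{j-1}}$, the children of a vertex being its two square roots. An odd integer $m$ defines the path $(e(2^{-j}m))_{j\geq1}$, which starts at $-1$, and $\hat\nu_a(m)=0$ if and only if this path meets a root of $a$. Choose $J\geq1$ such that no root of $a$ lies at a level greater than $J$. For odd $m$, the vanishing of $\hat\nu_a(m)$ then depends only on $m$ modulo $2^J$. Since $\hat\nu_a(2m)=\hat\nu_a(m)$ and odd numbers are invertible modulo $2^J$, (c) follows.

Every infinite path from $-1$ agrees up to level $J$ with the path of an odd integer. So $a$ is blocking if and only if every such path meets a root of $a$. Without symmetric roots, every vertex has a child that is not a root, and this gives (b).

Condition \eqref{eq_test} says that every path meets a root within the first $N$ levels, so it implies that $a$ is blocking. Conversely, let $a$ be blocking, and take a path whose first root is at level $j$. Each of the $j-1$ disjoint subtrees that branch off this path at levels $2,\ldots,j$ must contain a root as well. Thus $a$ has at least $j$ roots, and $j\leq N$.
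\end{proof}

The next result is the core of the characterization. Using the frequencies $2^jm$ to detect singular behaviour is an idea that goes back to \citet{Erd39}. The difficulty here is that different terms may cancel each other, and that $\nu_a$ need not be a measure.

\begin{prop}\label{prop_rigid}
Let $a$ be a symbol that is not blocking, and let
\[
F(t)=\sum_{i=1}^Mc_i\,\nu_a(\alpha_it+\beta_i),\qquad c_i\in\CC,\quad\alpha_i\in\R\setminus\{0\},\quad\beta_i\in\R.
\]
If $F$ coincides with a polynomial on an open interval $I$, then this polynomial is zero.
\end{prop}
\begin{proof}
Two terms are in the same \emph{class} if $\alpha_i/\alpha_{i'}\in\Q$. The \emph{grid} of the $i$-th term is the set $\{t:\alpha_it+\beta_i\in\Q\}$, a coset of $\alpha_i^{-1}\Q$. Terms with the same grid are in the same class. Let $F_E$ be the sum of the terms with grid $E$. We prove the following stronger statement.
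\begin{center}
$(*)$\quad All the $F_E$ vanish on a common open subinterval of $I$.
\end{center}

\emph{Step 1: a single class.} After rescaling $t$, the numbers $k_i=1/\alpha_i$ are integers. Renaming the coefficients, we write $F=\sum_ic_i\nu_i$ with
\begin{equation}\label{eq_nui}
\nu_i(t)=\frac1{|k_i|}\,\nu_a\Big(\frac{t-\theta_i}{k_i}\Big),\qquad\hat\nu_i(\xi)=e(\theta_i\xi)\,\hat\nu_a(k_i\xi).
\end{equation}
The grid of $\nu_i$ is $\theta_i+\Q$. For $\psi\in\cC_c^\infty(I)$ and $m\in\Z$, \eqref{eq_iter} gives
\begin{align}
\widehat{\psi\nu_i}(2^jm)&=\int\hat\nu_i(2^jm+\eta)\,\hat\psi(-\eta)\,d\eta\notag\\
&=e(2^j\theta_i)^m\int e(\theta_i\eta)\,P_j(k_i\eta)\,\hat\nu_a(k_im+2^{-j}k_i\eta)\,\hat\psi(-\eta)\,d\eta\notag\\
&=e(2^j\theta_i)^m\,\hat\nu_a(k_im)\,\langle\nu_i,\psi\rangle+o(1),\qquad j\to\infty.\label{eq_limit}
\end{align}
The last step is dominated convergence, since \eqref{eq_growth} bounds both $P_j$ and $\hat\nu_a$.

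Let $R$ be the space of all $x\in\CC^M$ for which $\sum_ix_i\nu_i$ is a polynomial on $I$, and let $R_0\subset R$ be the subspace for which it is zero on $I$. For each accumulation point $\zeta\in\CC^M$ of the sequence of vectors $(e(2^j\theta_i))_{i=1}^M$, $j\geq1$, and each integer $m\neq0$, put
\[
v^{\zeta,m}=\big(\zeta_i^m\,\hat\nu_a(k_im)\big)_{i=1}^M.
\]
If $x\in R$, then $\psi\sum_ix_i\nu_i$ is smooth and compactly supported, so its Fourier transform tends to zero at infinity. Passing to a subsequence in \eqref{eq_limit}, we get $\sum_iv_i^{\zeta,m}x_i\langle\nu_i,\psi\rangle=0$ for all $\psi$. In other words, entrywise multiplication by $v^{\zeta,m}$ maps $R$ into $R_0$. As $R_0\subset R$, the same holds for every element of the algebra $\mathcal A$ spanned by the non-empty entrywise products of the vectors $v^{\zeta,m}$.

Call $i$ and $i'$ \emph{equivalent} if $v_i=v_{i'}$ for all $v\in\mathcal A$. By Lemma \ref{lem_tree}(c), no coordinate vanishes on all of $\mathcal A$. Hence a generic $v\in\mathcal A$ has non-zero entries, which differ at inequivalent indices. Applying to $v$ interpolation polynomials without constant term, we see that $\mathcal A$ contains every vector that is constant on equivalent indices.

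We claim that equivalent indices $i,i'$ have the same grid. Choose $m\neq0$ with $\hat\nu_a(k_im)\neq0$. The equality $v_i^{\zeta,m}=v_{i'}^{\zeta,m}$ shows that $(\zeta_i/\zeta_{i'})^m$ does not depend on $\zeta$. So $e(2^jy)$ converges for $y=m(\theta_i-\theta_{i'})$. Its limit has modulus one and equals its own square, so it is $1$. Thus $\operatorname{dist}(2^jy,\Z)\to0$. This distance doubles with $j$ whenever it is at most $\frac14$, so it is eventually zero. Therefore $\theta_i-\theta_{i'}\in\Q$, as claimed.

It follows that $\mathcal A$ contains the indicator vector of the set of terms with grid $E$. Multiplying $c\in R$ by it gives $F_E=0$ on $I$.

\emph{Step 2: several classes.} We use induction on the number of classes and, for a given number of classes, on the number of grids. Write $F=F^1+F^2$, where $F^1$ collects the terms of one class. Rescale $t$ so that these terms are multiples of distributions \eqref{eq_nui}. Then all the $\alpha_i$ in $F^2$ are irrational.

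Fix $t_0\in I$, and let $h=2^{-j}$ and $J=(t_0,t_0+h)$. Applying \eqref{eq_nu} $j$ times shows that each translate $F^1(\cdot+mh)$, $m\in\Z$, is a finite linear combination of the distributions
\[
\nu_a\Big(\frac{2^j(t-\theta_i)-l}{k_i}\Big),\qquad l\in\Z,
\]
where $i$ runs over the terms of $F^1$. For each $i$, at most $|k_i|N+2$ of them are non-zero on $J$. So the restrictions to $J$ of all these translates span a space of dimension at most $D$, with $D$ independent of $j$. Take $j$ so large that $(t_0,t_0+(D+1)h)\subset I$. There are $L\leq D$ and numbers $p_0,\ldots,p_L$, with $p_L\neq0$, such that $\sum_{m=0}^Lp_mF^1(\cdot+mh)=0$ on $J$. Consequently,
\[
G:=\sum_{m=0}^Lp_m\,F^2(\cdot+mh)
\]
is a polynomial on $J$. It has fewer classes than $F$, so $(*)$ holds for $G$ on $J$.

Replacing $t$ by $t+mh$ changes a grid $E$ into $E-mh$. If $E$ is a grid of $F^2$, the sets $E-mh$, $m\in\Z$, are pairwise distinct, because $\alpha_ih$ is irrational. As $F^2$ has finitely many grids, it has a grid $E$ such that no $E-mh$ with $m\geq1$ is a grid of $F^2$. For this $E$,
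\[
G_{E-Lh}=p_L\,F_E(\cdot+Lh).
\]
Hence $F_E$ vanishes on an open interval $I'\subset J+Lh\subset I$. On $I'$, the sum $F-F_E$ is a polynomial. It has fewer grids than $F$ and no more classes, so the induction hypothesis applies to it and gives $(*)$ for $F$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm_main}
Let $\sigma$ be a refinable sigmoid with symbol $a$ of degree $N$, and let $s$ be as in \eqref{eq_s}.
\begin{enumerate}[label=(\alph*)]
\item We have $N\geq1$ and $s=s_a$. In particular, $s=0$ on $(-\infty,0]$ and $s=1$ on $[N,\infty)$. Moreover, $s=\sum_{m\geq0}T^m\phi$, where $\phi=s-Ts$ is continuous, supported in $[0,N+1]$, and refinable with the coefficients of $(1+z)a(z)$.
\item The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\sigma$ represents the identity with some number of neurons.
\item $a$ satisfies \eqref{eq_test}.
\item For every $B\geq N$, with $\mu=a'(1)+\frac{B-1}2$,
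\[
\sum_{l=0}^{B-1}\Big(s(t+\mu-l)-\frac12\Big)=t,\qquad N-1-\mu\leq t\leq B-\mu.
\]
\item Some normalization of $\sigma$ sums the identity.
\end{enumerate}
\item If $\sigma$ has bounded variation, for instance if it is monotone, then these conditions hold if and only if $\sigma$ is absolutely continuous. When they fail, $\sigma'=0$ almost everywhere.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Iterating \eqref{eq_s} gives $s=\lambda_j*s(2^j\cdot)$. Let $\psi\in\cC_c^\infty(\R)$. By \eqref{eq_growth} and Fourier inversion, $\lambda_j*\psi\to\nu_a*\psi$ uniformly, with supports in a fixed compact set. Also, $s(2^j\cdot)\to H$ boundedly and almost everywhere. Hence $s*\psi=H*\nu_a*\psi$ for all $\psi$, that is, $s=s_a$. If $N=0$, this would give $s=H$, which is not continuous. The sum $\sum_{m\geq0}T^m\phi$ telescopes to $s$, and
\[
\phi(t)=\sum_la_l\big(s(2t-l)-s(2t-l-2)\big)=\sum_la_l\big(\phi(2t-l)+\phi(2t-l-1)\big).
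\]

(b) Assume (i). Differentiating in Definition \ref{def_rep}, we find a sum $F$ as in Proposition \ref{prop_rigid} that equals $1$ on an open interval. So $a$ is blocking, and (ii) follows from Lemma \ref{lem_tree}(a).

Assume (ii), so that \eqref{eq_pu} holds. On $(N-1,B)$, only the terms with $0\leq k\leq B-1$ contribute to \eqref{eq_pu}. Hence, for some constant $c$,
\[
\sum_{l=0}^{B-1}s(t-l)=t+c,\qquad N-1\leq t\leq B.
\]
Differentiating the product for $\hat\nu_a$ at $0$ gives $\langle\nu_a,t\rangle=a'(1)$. Integrating the last display over $[B-1,B]$, we obtain
\[
B-\tfrac12+c=\int_0^Bs(t)\,dt=B-a'(1).
\]
So $c=\frac12-a'(1)$, and replacing $t$ by $t+\mu$ gives (iii). For large $B$, the interval in (iii) contains $0$ in its interior, so (iii) implies (iv). Clearly, (iv) implies (i).

(c) Now $\nu_a$ is a finite signed measure. The right-hand side of \eqref{eq_nu} preserves both absolute continuity and singularity. So the absolutely continuous part of $\nu_a$ solves \eqref{eq_nu}, and is a multiple of $\nu_a$. Thus $\nu_a$ is either absolutely continuous or singular; this is the classical pure-type argument. In the first case, $\nu_a\in L^1(\R)$ and $a$ is blocking. In the second case, \eqref{eq_pu} is impossible and $\sigma'=0$ almost everywhere.
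\end{proof}

\begin{rmk}
Since $\hat\phi(\xi)=\frac{1-e(\xi)}{2\pi\mathrm i\xi}\hat\nu_a(\xi)$, condition (ii) says that $\hat\phi$ has multiple zeros at the non-zero integers. By Poisson summation, this means that $\sum_ll\,\phi(t-l)-t$ is constant. So the generation hypothesis of \citet[Theorem 13(f)]{LU24}, with the value of the constant left free, is necessary for \emph{any} insertion \eqref{eq_insert} on an open set with $W\neq0$. By (a) and (c), it holds automatically if $\sigma$ is $\cC^1$ or Lipschitz.
\end{rmk}

\begin{rmk}
Convergence of the scheme is not needed, and a monotone activation function may have negative coefficients $a_l$. Take
\[
a(z)=\tfrac12(1-z+z^2+z^3-z^4+z^5)=\frac{1+z}2\cdot\frac{q(z^2)}{q(z)},\qquad q(z)=\tfrac19(1+z+z^2)^2.
\]
By \eqref{eq_nu}, $\nu_a=q(T)\mathbf 1_{[0,1]}\geq0$, so $s_a$ is a monotone sigmoid to which (b)(iii) applies. The $j$-th iterate $f^j$ of the scheme with mask $(1+z)a(z)$, started at the unit impulse, has generating function $\prod_{i<j}(1+z^{2^i})a(z^{2^i})$. At a primitive cube root of unity $\omega$, this gives $|\sum_kf^j_k\omega^k|=2^j$. Uniform convergence to a continuous function would make this sum $o(2^j)$, so the scheme diverges.
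\end{rmk}

\subsection{The optimal numbers of neurons}\label{sec_cost}

To count terms, we first remove the linear dependencies among the shifts of $\nu_a$. The extension of an eigenvector at the end of the next proof is a known device; see \citet{CHM05}.

\begin{lem}\label{lem_red}
For every symbol $a$ there are symbols $q$ and $g$ such that $g$ has no symmetric roots and, with $n=\deg g$,
\begin{equation}\label{eq_red}
\nu_a=q(T)\nu_g,\qquad a(z)\,q(z)=g(z)\,q(z^2),\qquad\deg a=n+\deg q.
\end{equation}
Moreover, if $\sum_{k\in\Z}f_kT^k\nu_g$ vanishes on an open subinterval of $(j,j+1)$, $j\in\Z$, then $f_{j-n+1}=\dots=f_j=0$.
\end{lem}
\begin{proof}
Let $\nu$ be a distribution supported in $[0,N]$ with $\hat\nu(0)=1$. The sequences $f$ with $\sum_kf_kT^k\nu=0$ form a shift-invariant space. This space is finite-dimensional, because testing against the shifts of a suitable function gives a non-trivial linear recurrence for $f$. If it is not zero, it therefore contains a sequence $f_k=w^k$ with $w\neq0$. Then
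\[
\tilde\nu:=\sum_{k\geq0}w^kT^k\nu=-\sum_{k<0}w^kT^k\nu
\]
is supported in $[0,N-1]$, and $\nu=(1-wT)\tilde\nu$. Here $w\neq1$, as $\hat\nu(0)=1$. Starting from $\nu_a$, we normalize and repeat this step as long as possible. The result is $\nu_a=q(T)\nu$, where $q$ is a symbol, $\hat\nu(0)=1$, and $\sum_kf_kT^k\nu=0$ only for $f=0$.

By Poisson summation, $\hat\nu$ cannot vanish on a whole coset $\xi_0+\Z$, $\xi_0\in\CC$. We have $\hat\nu(2\xi)=g(e(\xi))\hat\nu(\xi)$ with $g(z)=a(z)q(z)/q(z^2)$. A pole of $g$ at $e(\xi_0)$ would make $\hat\nu$ vanish on $\xi_0+\Z$. So $g$ is a symbol, $\nu=\nu_g$, and \eqref{eq_red} holds. Symmetric roots $\pm e(\xi_0)$ of $g$ would make $\hat\nu$ vanish on $2\xi_0+\Z$, so there are none.

For the last assertion, we may assume $n\geq1$. The restriction of $\sum_kf_kT^k\nu$ to $(j,j+1)$ depends only on the \emph{window} $[f]_j=(f_{j-n+1},\ldots,f_j)$. With $(Sf)_i=2\sum_kg_{i-2k}f_k$, we have
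\[
\sum_kf_k\,\nu(t-k)=\sum_i(Sf)_i\,\nu(2t-i).
\]
For $\epsilon\in\{0,1\}$, the window $[Sf]_{2j+\epsilon}$ is a linear function of $[f]_j$. We show that this function is injective. We may take $j=n-1$. If $[Sf]_{2j+\epsilon}=0$ and $f(z)=\sum_{k=0}^{n-1}f_kz^k$, then
\[
g(z)f(z^2)=u(z)+z^{2n-1+\epsilon}v(z),\qquad\deg u\leq n-2+\epsilon,\quad\deg v\leq n-1-\epsilon.
\]
Multiply by $g(-z)$. The left-hand side becomes even. The two terms on the right have no power of $z$ in common, so each of them is even. Since $g(z)$ and $g(-z)$ are coprime, $g$ divides $u$ and $v$. Hence $u=v=0$ and $[f]_j=0$.

Let $V$ be the space of vectors $(f_{-n},\ldots,f_0)$ for which $\sum_kf_kT^k\nu=0$ on $(-1,1)$. Suppose that the assertion fails. The subinterval contains an interval $2^{-m}(i-1,i+1)$ with $i\in\Z$. Applying $S^m$, shifting by $i$ and using injectivity, we find that $V\neq\{0\}$. The operator $S$ induces an injective map of $V$ into itself, which has an eigenvector $f$ with eigenvalue $\lambda\neq0$. Extend $f$ by zeros and put $f^{m}=\lambda^{-m}S^mf$. Then $f^1$ and $f^0$ have the same windows at $j=-1,0$. By induction, $f^{m+1}$ and $f^m$ have the same windows for $-2^m\leq j<2^m$. Moreover, $\sum_kf_k^mT^k\nu=0$ on $(-2^m,2^m)$. So the $f^m$ stabilize entrywise to a sequence $f^\infty\neq0$ with $\sum_kf^\infty_kT^k\nu=0$ on $\R$, a contradiction.
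\end{proof}

\begin{thm}\label{thm_cost}
Let $r\geq0$ be an integer.
\begin{enumerate}[label=(\alph*)]
\item Let $\sigma$ be a sigmoid of class $\cC^r$ that is refinable with $A$ terms. Suppose that $\sum_{l=0}^{B-1}c_l\,\sigma(t-l)$ is affine and non-constant on some interval, for some real $c_l$. Then $A\geq r+2$ and
\[
A+B\geq2r+3.
\]
\item If all $c_l=1$ and $A+B=2r+3$, then either $B=1$ or $(r+1)/B$ is an odd integer, and the symbol of $\sigma$ is
\begin{equation}\label{eq_extremal}
a(z)=\Big(\frac{1+z}2\Big)^r(1-p+pz)\,\frac{1+z^{r+1}}{1+z^B},
\end{equation}
where $0<p<1$, and $p=\frac12$ if $r=0$.
\item Conversely, for all such $B$ and $p$, the function $s_a$ is a non-decreasing sigmoid of class $\cC^r$. It is refinable with $A=2r+3-B$ terms, and $\sum_{l=0}^{B-1}s_a(t-l)$ is affine with slope $B/(r+1)$ on $[r,r+1]$.
\end{enumerate}
\end{thm}
\begin{proof}
We use two simple observations. First, let $f$ be a distribution vanishing on $(-\infty,0)$, and let $Q$ be a polynomial with $Q(0)\neq0$. Then $f$ is of class $\cC^k$ if and only if $Q(T)f$ is. Indeed, the power series of $1/Q$ expresses $f$ as a locally finite combination of shifts of $Q(T)f$. Second, a product of symbols corresponds to a convolution, and $(1+z)/2$ corresponds to $\mathbf 1_{[0,1]}$. Therefore
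\begin{equation}\label{eq_der}
g(z)=\Big(\frac{1+z}2\Big)^k\tilde g(z)\qquad\text{implies}\qquad s_g^{(k)}=(1-T)^ks_{\tilde g}.
\end{equation}

(a) Let $a$ be the symbol of $\sigma$, and take $q,g,n$ from Lemma \ref{lem_red}. By Theorem \ref{thm_main}(a), $s_a=q(T)s_g$ is of class $\cC^r$, and hence so is $s_g$. Write $g=(\frac{1+z}2)^\kappa g_*$ with $g_*(-1)\neq0$. The symbol $g_*$ has no symmetric roots, so it is not blocking, by Lemma \ref{lem_tree}(b). If $\kappa<r$, then \eqref{eq_der} would give $s_{g_*}\in\cC^1$, so $\nu_{g_*}\in L^1(\R)$ and $g_*$ would be blocking. Hence $\kappa\geq r$, and we can write
\begin{equation}\label{eq_gt}
g(z)=\Big(\frac{1+z}2\Big)^r\tilde g(z),\qquad\text{with $s_{\tilde g}$ continuous.}
\end{equation}
The constant symbol gives the discontinuous function $H$, so $\deg\tilde g\geq1$. Thus $n\geq r+1$, and $A=n+\deg q+1\geq r+2$.

By Theorem \ref{thm_main}(b), $a$ is blocking. Since $\hat\nu_a=\hat\nu_g$ on $\Z$, so is $g$, and $\sum_kT^k\nu_g=1$. Let $f_k$, $k\in\Z$, be the coefficients of the polynomial
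\[
f(z)=q(z)\sum_{l=0}^{B-1}c_lz^l.
\]
The hypothesis says that $\sum_kf_kT^k\nu_g$ equals a constant $\gamma\neq0$ on some open interval. There, $\sum_k(f_k-\gamma)T^k\nu_g=0$. By Lemma \ref{lem_red}, $n$ consecutive coefficients of $f$ are equal to $\gamma$. Hence $\deg q+B\geq n$, and
\[
A+B=n+1+\deg q+B\geq2n+1\geq2r+3.
\]

(b) Equality forces $n=r+1$ and $f(z)=\gamma(1+z+\dots+z^{n-1})$. So $q(z)=\gamma(1-z^n)/(1-z^B)$. It follows that $B$ divides $n$ and, by $q(1)=1$ and \eqref{eq_red},
\begin{equation}\label{eq_q}
q(z)=\frac Bn\big(1+z^B+\dots+z^{n-B}\big),\qquad a(z)=g(z)\frac{q(z^2)}{q(z)}=g(z)\,\frac{1+z^n}{1+z^B}.
\end{equation}
In particular $g$ is real, and $\tilde g(z)=1-p+pz$ in \eqref{eq_gt} for some real $p$. The refinement equation of $s_{\tilde g}$ gives
\[
s_{\tilde g}(2^{-j})=(1-p)^j,\qquad1-s_{\tilde g}(1-2^{-j})=p^j.
\]
By continuity, both tend to zero, so $0<p<1$. If $r=0$, then $g(-1)=0$ by Lemma \ref{lem_tree}(b), so $p=\frac12$. Finally, if $n/B$ is even, then $1+z^n=2$ at the roots of $1+z^B$, so $1+z^B$ divides $g$. All roots of $g$ are real, and hence $B=1$.

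(c) Let $n=r+1$ and $\tilde g(z)=1-p+pz$, and define $g$ and $q$ by the formulas in \eqref{eq_gt} and \eqref{eq_q}. Then $g(-1)=0$, and \eqref{eq_extremal} is a polynomial of degree $2r+2-B$. The distribution $q(T)\nu_g$ solves \eqref{eq_nu} and has integral one, so it is $\nu_a$. The function $s_{\tilde g}$ is the distribution function of $\sum_{j\geq1}2^{-j}X_j$, where the digits $X_j\in\{0,1\}$ are independent and equal $1$ with probability $p$. It is thus continuous and non-decreasing. We obtain $s_a$ from it by $r$ convolutions with $\mathbf 1_{[0,1]}$, followed by the average $q(T)$. So $s_a$ is a non-decreasing sigmoid of class $\cC^r$, and integrating \eqref{eq_nu} shows that it is refinable with symbol $a$. Since $g$ is blocking and $\nu_g$ is supported in $[0,n]$,
\[
\sum_{l=0}^{B-1}T^l\nu_a=\frac Bn\sum_{k=0}^{n-1}T^k\nu_g=\frac Bn\qquad\text{on }(n-1,n).\qedhere
\]
\end{proof}

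\begin{rmk}
The splines $\sigma_{B^{r+1}}$ are the case $B=r+1$, $p=\frac12$ of \eqref{eq_extremal}. They have the least possible $A$, whereas the splines $\sigma^*_{r+1}$ have the least possible $B$. Some assumption at infinity is needed in Theorem \ref{thm_cost}. For $r\geq1$, the unbounded function $\int_{-\infty}^t(\sigma_{B^r}+\frac12)$ is of class $\cC^r$, refinable with $A=r+1$, and equal to $t$ for $t\geq r/2$.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm_spline}]
Apply Theorem \ref{thm_cost}(c) with $r=d-1$, $B=1$ and $p=\frac12$. Then
\[
g(z)=\Big(\frac{1+z}2\Big)^d,\qquad q(z)=\frac1d\sum_{l=0}^{d-1}z^l,\qquad a(z)=2^{-d}(1+z)^{d-1}(1+z^d).
\]
Here $\nu_g$ is the B-spline of degree $d-1$ on $[0,d]$, so $\sigma_{B^d}(t)=s_g(t+\frac d2)-\frac12$. As $s_a=q(T)s_g$, we get
\[
\sigma_d^*(t)=d\,s_a\Big(t+d-\frac12\Big)-\frac d2.
\]
The function $\sigma_d^*$ is odd because $\sigma_{B^d}$ is, and the rest of (a)--(c) follows from this formula and Theorem \ref{thm_cost}(c). A function that represents the identity with one neuron is affine and non-constant on some interval, so (d) is Theorem \ref{thm_cost}(a) with $B=1$.
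\end{proof}

\section{Conclusions}\label{sec_concl}

For a refinable sigmoid, the test \eqref{eq_test} decides whether a layer can be inserted exactly. Free real weights and unlimited width never make the insertion possible when plain sums of integer shifts fail. Smoothness $\cC^r$ requires $A+B\geq2r+3$, this bound is attained, and the splines $\sigma^*_{r+1}$ move the whole cost to the widening step.

Some questions are not settled here. Theorem \ref{thm_cost} gives the least value of $A+B$, but it does not give the least $A$ for every prescribed $B$ between $1$ and $r+1$. It also counts consecutive shifts, as Definitions \ref{def_ref} and \ref{def_sum} do. It does not bound the number of non-zero coefficients of a sparse symbol, and it covers the free weights of Definition \ref{def_rep} only for $B=1$. Finally, we do not know whether several hidden layers together can produce the identity when \eqref{eq_test} fails.

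\end{document}
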